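\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Alg}{\texttt{UC-HRL}}

\title{A Short Proof of the Dimension Bound for Linear MDPs\\
and a Corrected Regret Bound for Dynamics Aggregation}
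\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a four-sentence proof of the theorem of Lee and Oh that a linear MDP with $S$ states, at most $U$ of which are directly reachable from any state-action pair, has feature dimension $d\ge\lfloor S/U\rfloor$. The reason is that state-action pairs whose features form a basis already reach every state. This yields the optimal bound $\lceil S/U\rceil$ and applies unchanged to infinite state spaces. We also revisit their second theorem, a regret bound of $\tO(d_\psi^{3/2}H^{3/2}\sqrt{NT}+TH\epsilon_p)$ for the hierarchical algorithm \Alg. We derive it from one concentration lemma when the aggregation error $\epsilon_p$ and the number of exit states are suitably bounded, and we show that it is false if either restriction is removed.
\end{abstract}

\section{Introduction}
Linear Markov decision processes (MDPs) are a standard model for reinforcement learning (RL) with function approximation. Their appeal is that regret can be bounded in terms of the feature dimension $d$, with no reference to the number of states $S$ \citep{jin}. \citet{lee} showed that $S$ can return through $d$: if no transition has more than $U$ possible outcomes, then $d\ge\lfloor S/U\rfloor$. This is the leading result of their paper, and we take it as the main theorem. Their proof passes to the rank of the transition matrix and builds a staircase of independent rows, recursively choosing a row and permuting columns. For continuous state spaces they add a discretization by coverings and packings. This leads to our first question.

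\medskip\noindent\textbf{Q1}: \textit{Is there a direct reason for the dimension bound, valid for any state space?}\medskip

There is. A state $s'$ is unreachable from $(s,a)$ exactly when the feature $\phi(s,a)$ satisfies one homogeneous linear equation, and such an equation need only be checked on a basis.

To get around the bound, \citet{lee} introduced dynamics aggregation and the algorithm \Alg, whose regret they analyze through eight lemmas. We therefore also ask:

\medskip\noindent\textbf{Q2}: \textit{Does the regret bound for \Alg{} have a short proof as well?}\medskip

It does, but only after the statement is corrected. Our contributions are the following.
\begin{itemize}
\item We prove the dimension bound at full strength, with the floor improved to a ceiling (Theorem~\ref{thm:dim}). The proof uses only that a subset of $\RR^d$ is spanned by at most $d$ of its elements. It needs no matrix rank, recursion, reordering or discretization.
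\item We give a short proof of a regret bound for \Alg{} with any aggregation error and any number of exits (Theorem~\ref{thm:regret}). When both are small, it gives the published rate with the published bonus (Corollary~\ref{cor:rate}).
\item We do not prove the published regret bound in its full generality, because it fails there. Proposition~\ref{prop:fail} gives one counterexample for each of the two restrictions.
\end{itemize}

\section{Related Work}
\textbf{Rank and Reachability.}
The only earlier proof of the dimension bound that we know is that of \citet{lee}. The closest idea to ours is the use of barycentric spanners \citep{awerbuch} to cover the state distributions of a low-rank MDP by a mixture of $d$ of them \citep{chen,huang}. Our argument is the qualitative form of that idea: since only supports matter, any basis will do. The underlying linear algebra is elementary, and we claim no novelty for it. \citet{lavi} relates the rank of a stochastic matrix to its column maxima, which depend on the sizes of the entries as well as their supports.

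\medskip\noindent\textbf{Reinforcement Learning with Linear Function Approximation.}
Our regret proof, like that of \citet{lee}, follows the plan of \citet{jin}: uniform concentration, optimism, and an elliptical potential. Enlarging the bonus under misspecification is also due to \citet{jin}. The Gaussian integral we use is the method of mixtures, as in \citet{abbasi}, and we control bias with the projection inequality used by \citet{zanette}. Our first counterexample transfers the construction of \citet{du} and \citet{lattimore} to dynamics aggregation. \citet{lattimore} also show that a misspecified model can make an optimistic algorithm abandon the best action. Our second counterexample produces this effect in an exactly specified model.

\medskip\noindent\textbf{Hierarchical Reinforcement Learning.}
Dynamics aggregation combines state aggregation \citep{li} with the equivalent subMDPs of \citet{wen}. The model and algorithm in Sections~\ref{sec:hier} and~\ref{sec:alg} are those of \citet{lee}.

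\section{Problem Setting}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The standard basis vectors are $e_1,e_2,\dots$, and $\tO$ hides constants and polylogarithmic factors.

\subsection{Inhomogeneous, Episodic MDPs}
An MDP has a state space $\cS$ of cardinality $S$, a finite action set $\cA$, a horizon $H$, transition kernels $\PP_h$ and rewards $r_h\in[0,1]$. As in \citet{lee}, every state is \emph{accessible}: for each $h$ and $s'$, some pair $(s,a)$ has $\PP_h(s'\mid s,a)>0$.\footnote{Their formula for this assumption is printed with $\ge0$. Their text and proof use $>0$.}

Let $V_h^\pi$ be the value function of a policy $\pi$, and let $V_h^*,Q_h^*$ be the optimal value functions. Thus $Q_h^*=r_h+\PP_hV_{h+1}^*$, $V_h^*=\max_aQ_h^*(\cdot,a)$ and $V^*_{H+1}=0$. In episode $k\in[K]$ an adversary, who may use the past, chooses the initial state $s_{k,1}$, and the agent follows a policy $\pi_k$. We set $T=KH$ and
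\[
\Reg(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_{k,1}).
\]

\section{Limitations of Linear MDPs}\label{sec:lim}
\begin{definition}[Linear transition model]
An MDP is linear of dimension $d$ if there are maps $\phi:\cS\times\cA\to\RR^d$ and $\mu_h:\cS\to\RR^d$ with $\PP_h(s'\mid s,a)=\phi(s,a)^\top\mu_h(s')$ for all $s,a,s',h$.
\end{definition}

\begin{definition}[Directly reachable states]
Let $\cS_{s,a,h}=\{s':\PP_h(s'\mid s,a)>0\}$ and $U=\max_{s,a,h}|\cS_{s,a,h}|$.
\end{definition}

\begin{theorem}\label{thm:dim}
In a linear MDP of dimension $d$, for each $h$, the state space is the union of at most $d$ of the sets $\cS_{s,a,h}$. In particular, if $\cS$ is finite, then
\[
d\ge\lceil S/U\rceil\ge\lfloor S/U\rfloor .
\]
\end{theorem}

This contains Theorem~1 of \citet{lee}. The proof is in Appendix~\ref{app:dim}. Both corollaries below follow by taking the size of the union.

\begin{corollary}[Large or infinite $S$]\label{cor:inf}
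If $U=\Theta(S^p)$ with $0\le p<1$, then $d=\Omega(S^{1-p})$. If $\cS$ is infinite and $U$ is finite, the MDP is not linear of any finite dimension.
\end{corollary}

\begin{corollary}[Euclidean state space]\label{cor:vol}
Let $\cS\subseteq\RR^p$, and read $\PP_h(\cdot\mid s,a)$ as a density. If every $\cS_{s,a,h}$ has volume at most $u\in(0,\infty)$, then $d\ge\Vol(\cS)/u$.
\end{corollary}

Corollary~\ref{cor:inf} gives Corollaries~1 and~2 of \citet{lee}, without their countability or compactness hypotheses. The next examples show that our bounds cannot be improved.

\begin{example}[Cycle of groups]
Given $U\le S$, split the states into $\lceil S/U\rceil$ groups of size at most $U$, arranged in a cycle. From group $j$, move to a uniformly random state of the next group. With feature $e_j$ on group $j$, this MDP is linear of dimension $\lceil S/U\rceil$.
\end{example}

\begin{example}[Uniform kernel]
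The uniform kernel on $[0,1]^p$ has $d=1=\Vol(\cS)/u$. So the factor $2^p$ in the bound $d>2^p\Vol(\cS)/u-1$, stated in Corollary~3 of \citet{lee}, must be deleted.
\end{example}

\section{Hierarchical Structure}\label{sec:hier}
The rest of the main text concerns the regret bound and is independent of Theorem~\ref{thm:dim}.

\subsection{Dynamics Aggregation}
The state space is partitioned into subMDPs $\cS^1,\dots,\cS^L$. The exit set $\cE^i$ consists of the states outside $\cS^i$ that are directly reachable from $\cS^i$. Each subMDP has a \emph{type} $n=n(i)\in[N]$. Each type has a set $\cS^{(n)}$ of internal aggregated states and a disjoint set $\cE^{(n)}$ of aggregated exits, and we put
\[
E=\max_n|\cE^{(n)}|.
\]
A known map $\psi^i$ sends $\cS^i$ onto $\cS^{(n)}$ and $\cE^i$ into $\cE^{(n)}$.\footnote{If some $\psi^i$ misses an internal aggregated state, count that state in $E$ and treat it like an exit in Appendix~\ref{app:regret}.} For $s\in\cS^i$, write $\bar s=\psi^i(s)$, and let $\bar\PP_h(\cdot\mid s,a)$ be the law of $\psi^i(s')$ when $s'\sim\PP_h(\cdot\mid s,a)$.

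\begin{definition}[Approximate dynamics aggregation]
The aggregation has errors $(\epsilon_r,\epsilon_p)$ if, for all $a,h$ and all states $s_1,s_2$ of the same type with $\bar s_1=\bar s_2$,
\[
|r_h(s_1,a)-r_h(s_2,a)|\le\epsilon_r,\qquad
\|\bar\PP_h(\cdot\mid s_1,a)-\bar\PP_h(\cdot\mid s_2,a)\|_1\le\epsilon_p .
\]
\end{definition}

For $x\in\cS^{(n)}$, the known aggregated reward $r_h(x,a)$ and the aggregated kernel $\PP_h^{(n)}(\cdot\mid x,a)$ are averages of $r_h(s,a)$ and $\bar\PP_h(\cdot\mid s,a)$ under some distribution on the states with $\bar s=x$. By convexity,
\begin{equation}\label{eq:agg}
|r_h(\bar s,a)-r_h(s,a)|\le\epsilon_r,\qquad
\|\PP_h^{(n)}(\cdot\mid\bar s,a)-\bar\PP_h(\cdot\mid s,a)\|_1\le\epsilon_p .
\end{equation}

\subsection{Linear Transitions for Aggregated SubMDPs}
\begin{assumption}\label{ass:lin}
There are known features $\phi(x,a)\in\RR^{d_\psi}$ and unknown $\RR^{d_\psi}$-valued measures $\mu_h^{(n)}$ on $\cS^{(n)}\cup\cE^{(n)}$ with $\PP_h^{(n)}(\cdot\mid x,a)=\phi(x,a)^\top\mu_h^{(n)}$. Moreover $\|\phi(x,a)\|_2\le C_\phi$ and $\|\mu_h^{(n)}v\|_2\le C_\mu\sqrt{d_\psi}\,\|v\|_\infty$, where $\mu v$ denotes the integral of the function $v$ against $\mu$.
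\end{assumption}

\section{Algorithm: \Alg}\label{sec:alg}
If $s_{t,h}\in\cS^i$, let $\phi_{t,h}=\phi(\bar s_{t,h},a_{t,h})$ and $z_{t,h}=\psi^i(s_{t,h+1})$. Before episode $k$, \Alg{} fits each $\mu_h^{(n)}$ by ridge regression:
\[
\Lambda_{k,h}^{(n)}=\lambda I+\sum_t\phi_{t,h}\phi_{t,h}^\top,\qquad
\widehat\mu_{k,h}^{(n)}v=\big(\Lambda_{k,h}^{(n)}\big)^{-1}\sum_t\phi_{t,h}\,v(z_{t,h}).
\]
Both sums run over the episodes $t<k$ in which $s_{t,h}$ has type $n$. Starting from $v^i_{k,H+1}=0$, the algorithm then computes, for $h=H,\dots,1$, each subMDP $i$ of type $n$, and $x\in\cS^{(n)}$,
\begin{equation}\label{eq:Q}
\widehat Q^i_{k,h}(x,a)=\min\Big\{H,\ r_h(x,a)+\phi(x,a)^\top\widehat\mu_{k,h}^{(n)}v^i_{k,h+1}
+\beta\|\phi(x,a)\|_{(\Lambda_{k,h}^{(n)})^{-1}}\Big\}.
\end{equation}
For $s\in\cS^i$ it sets $\widehat Q_{k,h}(s,a)=\widehat Q^i_{k,h}(\bar s,a)$ and $\widehat V_{k,h}(s)=\max_a\widehat Q_{k,h}(s,a)$. The function $v^i_{k,h}$ is defined by
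\begin{equation}\label{eq:lift}
v^i_{k,h}(\psi^i(s))=\widehat V_{k,h}(s)\qquad(s\in\cS^i\cup\cE^i),
\end{equation}
and is zero off the image of $\psi^i$. The policy $\pi_k$ is greedy for $\widehat Q_{k,h}$.

As in \citet{lee}, the algorithm presupposes that \eqref{eq:lift} is consistent. This holds, for instance, if exits merged by $\psi^i$ lie in one subMDP and are merged there too.

\section{Regret Analysis}
Let $\iota=\ln(2d_\psi T/\delta)$. We write $\lesssim$ for inequality up to a factor depending only on $C_\phi$, $C_\mu$ and $\lambda$.

\begin{theorem}[Regret upper bound]\label{thm:regret}
Under Assumption~\ref{ass:lin}, there is a constant $C=C(C_\phi,C_\mu,\lambda)$ such that, for any $\delta\in(0,1)$ and any
\[
\beta\ge CH\Big(\sqrt{(d_\psi^2+E)\,\iota}+\epsilon_p\sqrt K\Big),
\]
with probability at least $1-\delta$ the algorithm \Alg{} satisfies
\[
\Reg(K)\lesssim\beta\sqrt{d_\psi HNT\iota}+TH\epsilon_p+T\epsilon_r .
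\]
\end{theorem}

\begin{corollary}\label{cor:rate}
If $E\le d_\psi^2\iota$ and $\epsilon_p\le d_\psi\iota/\sqrt K$, then $\beta=3Cd_\psi H\iota$ is admissible, and it gives
\[
\Reg(K)=\tO\big(d_\psi^{3/2}H^{3/2}\sqrt{NT}+TH\epsilon_p+T\epsilon_r\big).
\]
\end{corollary}

\noindent\textbf{Discussion of Theorem~\ref{thm:regret}.}
The analysis of \citet{lee} identifies $r_h(\bar s,a)$ with $r_h(s,a)$, which amounts to $\epsilon_r=0$. With this convention, their Theorem~2 is Corollary~\ref{cor:rate} without its two hypotheses. The first hypothesis holds for ordinary linear MDPs ($E=0$) and for their RiverSwim environments ($E\le2$). The second holds for exact aggregation and whenever $\epsilon_p\le\iota/\sqrt T$.

Each hypothesis corresponds to a gap in their argument. Their Lemma~F.3 treats the regression noise as centered, which can fail when $\epsilon_p>0$. Their Lemma~F.7 describes $v^i_{k,h}$ by one weight vector and one Gram matrix, although its values at exits come from other subMDPs. Neither gap can be closed.

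\begin{proposition}[Neither hypothesis can be dropped]\label{prop:fail}
Fix $\delta\in(0,3/4)$. In each case below there are instances satisfying Assumption~\ref{ass:lin}, with $H=2$, $\epsilon_r=0$, bounded $C_\phi,C_\mu$ and $K\to\infty$, on which $\Reg(K)\ge K/4$ with probability at least $3/4$, although
\[
d_\psi^{3/2}H^{3/2}\sqrt{NT}+TH\epsilon_p=\tO(K^{7/8}).
\]
\begin{enumerate}
\item[(a)] The algorithm is arbitrary, $N=2$ and $E\le4$.
\item[(b)] The algorithm is \Alg{} with $\beta=C'd_\psi H\iota$ for any fixed $C',\lambda>0$, and $d_\psi=3$, $\epsilon_p=0$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:regret} is proved in Appendix~\ref{app:regret}, and Proposition~\ref{prop:fail} in Appendix~\ref{app:fail}.

\section{Conclusion}
The dimension bound for linear MDPs holds because a basis of features reaches every state. This gives the sharp constant and treats finite, infinite and continuous state spaces together. The regret bound for \Alg{} also has a short proof once the bonus accounts for exits and aggregation error. Our counterexample with many exits chooses initial states adaptively. We leave open whether the dependence on $E$ can be removed when they are fixed in advance.

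\appendix

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}
\begin{proof}
Choose $m\le d$ pairs $(s_j,a_j)$ whose features span all the vectors $\phi(s,a)$.
If a state $s'$ lay in none of the sets $\cS_{s_j,a_j,h}$, then $\mu_h(s')$ would be orthogonal to every $\phi(s_j,a_j)$, and hence to every $\phi(s,a)$.
This would give $\PP_h(s'\mid s,a)=0$ for all $(s,a)$, contradicting accessibility.
So these $m$ sets cover $\cS$, and $S\le dU$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
We use two standard inequalities. By Hoeffding's lemma, a centered variable $\eta$ lying in an interval of length $2H$ has $\EE e^{\alpha\eta/H}\le e^{\alpha^2/2}$ for all real $\alpha$. By the Azuma--Hoeffding inequality, a sum of $T$ martingale differences bounded by $c$ in absolute value exceeds $c\sqrt{2T\ln(1/p)}$ with probability at most $p$.

Write $d=d_\psi$ and $\epsilon=H\epsilon_p+\epsilon_r$. Replacing $(\phi,\mu,\lambda)$ by $(\phi/\sqrt\lambda,\sqrt\lambda\mu,1)$ does not change the algorithm, so let $\lambda=1$. Take $C\ge2$, so that $\beta\ge H$. Since the regret never exceeds $T$, we may assume
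\[
\beta\le T,\qquad N\le T,\qquad\epsilon\le1 .
\]
Every Gram matrix $\Lambda$ has eigenvalues in $[1,1+C_\phi^2K]$, so $\ln\det\Lambda\lesssim d\iota$.

Put $R=(1+C_\phi)T$ and $r_{H+1}=0$. Let $\cV_h^{(n)}$ be the class of functions $v:\cS^{(n)}\cup\cE^{(n)}\to[-H,H]$ whose restriction to $\cS^{(n)}$ has the form
\[
v(x)=\min\Big\{H,\ \max_a\big[r_h(x,a)+\phi(x,a)^\top w+\|B\phi(x,a)\|_2\big]\Big\}
\]
with $w\in[-R,R]^d$ and $B\in[-R,R]^{d\times d}$. The values at exits are free.

\begin{lemma}[Uniform concentration]\label{lem:conc}
If $C$ is large enough, then with probability at least $1-\delta/2$,
\[
\big\|(\widehat\mu_{k,h}^{(n)}-\mu_h^{(n)})v\big\|_{\Lambda_{k,h}^{(n)}}\le\beta
\qquad\text{for all }k,h,n\text{ and all }v\in\cV_{h+1}^{(n)} .
\]
\end{lemma}

\begin{proof}
Fix $k,h,n$ and drop them from the notation. Sums run over the episodes $t$ used in the regression. Let $\cF_t$ be the history up to and including $a_{t,h}$. It determines $\phi_t$ and whether episode $t$ is used.

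A member of $\cV$ is specified by at most $d+d^2+E$ numbers in $[-R,R]$: the entries of $w$ and $B$, and the exit values. Cut this cube into cells of side at most $\gamma=1/(2dR)$, and pick one representative from each cell that contains a member. Members in the same cell differ pointwise by at most $\max\{\gamma,C_\phi(\sqrt d+d)\gamma\}\le1/T$. The logarithm of the number of representatives is $\lesssim(d^2+E)\iota$.

For a representative $v'$, let $\eta_t=v'(z_t)-\EE[v'(z_t)\mid\cF_t]$ and $Z=\sum_t\phi_t\eta_t$. Hoeffding's lemma, applied one episode at a time, gives for each fixed $u\in\RR^d$
\[
\EE\exp\big(u^\top Z/H-\tfrac12u^\top(\Lambda-I)u\big)\le1 .
\]
Integrating over a standard Gaussian $u$ and completing the square,
\[
\EE\Big[(\det\Lambda)^{-1/2}\exp\big(\|Z\|_{\Lambda^{-1}}^2/(2H^2)\big)\Big]\le1 .
\]
By Markov's inequality, $\|Z\|_{\Lambda^{-1}}^2\le H^2(\ln\det\Lambda+2\ln(1/p))$ except with probability $p$. Take a union bound over the representatives and the at most $T^2$ triples $(k,h,n)$. With probability at least $1-\delta/2$, all of them satisfy $\|Z\|_{\Lambda^{-1}}\lesssim H\sqrt{(d^2+E)\iota}$.

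Now let $v\in\cV$ have representative $v'$, and write $v(z_t)-\phi_t^\top\mu v=\eta_t+y_t$. Since $\phi_t^\top\mu$ is a probability measure, replacing $v$ by $v'$ changes the left side by at most $2/T$. By \eqref{eq:agg}, $\phi_t^\top\mu v'$ is within $H\epsilon_p$ of $\EE[v'(z_t)\mid\cF_t]$. Hence $|y_t|\le2/T+H\epsilon_p$. If $\Phi$ is the matrix with rows $\phi_t^\top$, the definition of $\widehat\mu$ gives
\[
\Lambda(\widehat\mu-\mu)v=Z+\Phi^\top y-\mu v .
\]
Because $\Lambda=I+\Phi^\top\Phi$, we have $\Phi\Lambda^{-1}\Phi^\top\preceq I$ and $\Lambda^{-1}\preceq I$. Therefore
\[
\|(\widehat\mu-\mu)v\|_\Lambda\le\|Z\|_{\Lambda^{-1}}+\|y\|_2+\|\mu v\|_2
\lesssim H\sqrt{(d^2+E)\iota}+H\epsilon_p\sqrt K .
\]
The implied constant does not depend on $C$, so this is at most $\beta$ for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Work on the event of Lemma~\ref{lem:conc}. For each $k$ we show, by downward induction from $\widehat V_{k,H+1}=0$, that
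\begin{equation}\label{eq:opt}
\widehat V_{k,h}\ge V_h^*-(H+1-h)\epsilon .
\end{equation}
Suppose this holds at all steps after $h$. Since $\epsilon\le1$, the value estimates at those steps lie in $[-H,H]$. It follows that $v^i_{k,h+1}\in\cV_{h+1}^{(n)}$ for each $i$ of type $n$. Indeed, for $h=H$ take $w=0$ and $B=0$. For $h<H$ take $w=\widehat\mu_{k,h+1}^{(n)}v^i_{k,h+2}$ and $B=\beta(\Lambda_{k,h+1}^{(n)})^{-1/2}$, whose norms are at most $C_\phi T$ and $T$.

For $s\in\cS^i$, let $b_{k,h}(s,a)=\|\phi(\bar s,a)\|_{(\Lambda_{k,h}^{(n)})^{-1}}$. Lemma~\ref{lem:conc} and Cauchy--Schwarz, together with \eqref{eq:agg} and \eqref{eq:lift}, give
\[
\Big|r_h(\bar s,a)+\phi(\bar s,a)^\top\widehat\mu_{k,h}^{(n)}v^i_{k,h+1}-(r_h+\PP_h\widehat V_{k,h+1})(s,a)\Big|
\le\beta b_{k,h}(s,a)+\epsilon .
\]
Substituting into \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:sand}
\min\{H,\ r_h+\PP_h\widehat V_{k,h+1}-\epsilon\}\le\widehat Q_{k,h}
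\le r_h+\PP_h\widehat V_{k,h+1}+2\beta\min\{1,b_{k,h}\}+\epsilon .
\end{equation}
The truncation at $1$ is valid because $\widehat Q_{k,h}-r_h-\PP_h\widehat V_{k,h+1}\le2H\le2\beta$. The left inequality and $Q_h^*\le H$ give \eqref{eq:opt} at step $h$, completing the induction.

Let $D_{k,h}=\widehat V_{k,h}-V_h^{\pi_k}$, and define along the trajectory
\[
c_{k,h}=\min\{1,b_{k,h}(s_{k,h},a_{k,h})\},\qquad
\xi_{k,h}=\PP_hD_{k,h+1}(s_{k,h},a_{k,h})-D_{k,h+1}(s_{k,h+1}).
\]
Since $\pi_k$ is greedy, the right inequality of \eqref{eq:sand} gives $D_{k,h}(s_{k,h})\le D_{k,h+1}(s_{k,h+1})+\xi_{k,h}+2\beta c_{k,h}+\epsilon$. Summing, and using \eqref{eq:opt} at $h=1$,
\begin{equation}\label{eq:dec}
\Reg(K)\le2\beta\sum_{k,h}c_{k,h}+\sum_{k,h}\xi_{k,h}+2T\epsilon .
\end{equation}

Each observation multiplies the determinant of one Gram matrix by $1+b^2$, where $b=b_{k,h}(s_{k,h},a_{k,h})$, and $\min\{1,b^2\}\le2\ln(1+b^2)$. Hence
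\[
\sum_{k,h}c_{k,h}^2\le2\sum_{h,n}\ln\det\Lambda_{K+1,h}^{(n)}\lesssim dHN\iota,
\]
and Cauchy--Schwarz gives $\sum_{k,h}c_{k,h}\lesssim\sqrt{dHNT\iota}$.

Finally, multiply $\xi_{k,h}$ by the indicator that all value estimates of episode $k$ lie in $[-H,H]$. This indicator is known before the episode and equals $1$ on our event. The products are martingale differences bounded by $4H$, so their sum is at most $4H\sqrt{2T\iota}$ except with probability $\delta/2$. Inserting both bounds into \eqref{eq:dec} and using $H\le\beta$ proves the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}
In both constructions, rewards and transitions do not depend on $h$. To make every state accessible, we add one subMDP of a new type, with two zero-reward states that move uniformly over the whole state space. Its kernel has rank one. It is never visited, and we do not mention it again.

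\subsection{Large Aggregation Error}
\begin{proof}[Proof of (a)]
Let $d=d_\psi$ be large, $K=d^4$, $|\cA|=4K$ and $\rho=2\sqrt{\ln|\cA|/(d-1)}$. There are unit vectors $u_a\in\RR^{d-1}$, $a\in\cA$, with $|u_a^\top u_{a'}|\le\rho$ for $a\ne a'$. Indeed, for independent normalized random sign vectors, each pair fails with probability at most $2e^{-(d-1)\rho^2/2}=2|\cA|^{-2}$.

Fix an action $a^*$. There is one subMDP, with states $x,x',g,o$, and only $x$ and $x'$ are merged. The reward is $1$ at $g$ and $0$ elsewhere. Set
\begin{gather*}
\phi(\bar x,a)=(1,u_a),\qquad\phi(g,a)=\phi(o,a)=(1,0),\\
\mu(g)=\tfrac12(1,u_{a^*}),\qquad\mu(o)=\tfrac12(1,-u_{a^*}),\qquad\mu(\bar x)=0 .
\end{gather*}
The states $x',g,o$ follow $\phi^\top\mu$ exactly, and the aggregated kernel at $\bar x$ is that of $x'$. The state $x$ moves to $g$ under $a^*$, and to $g$ or $o$ by a fair coin under any other action. We may therefore take $\epsilon_p=\rho$, and then $d^{3/2}H^{3/2}\sqrt{NT}+TH\epsilon_p=\tO(K/\sqrt d)=\tO(K^{7/8})$.

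Start every episode at $x$. First run the algorithm in the environment where every transition is a fair coin between $g$ and $o$. It tries at most $K$ actions at $x$, so some action is tried there with probability at most $1/4$. Take this action as $a^*$. The true process agrees with the fair-coin process until $a^*$ is tried at $x$. So with probability at least $3/4$ it is never tried there, and the regret is $K/2$.
\end{proof}

\subsection{Many Exit States}
Ridge regression can give a sample negative weight. An optimistic value at an exit then makes the estimate pessimistic.

\begin{proof}[Proof of (b)]
By the rescaling in Appendix~\ref{app:regret}, it suffices to treat $\lambda=1$. Let $K$ be large enough that $\beta\ge3$, and put $m=\lceil100\beta^2\rceil$ and $J=8m^2$. There are two actions, and every $\psi^i$ is the identity. One subMDP has internal states $x,y,u,o$ and exits $z_1,\dots,z_J$, with
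\begin{gather*}
\phi(x,\cdot)=e_1,\qquad\phi(y,\cdot)=e_2,\qquad\phi(u,1)=2e_1-e_2,\qquad\phi(u,2)=\phi(o,\cdot)=e_3,\\
\mu(z_j)=(e_1+e_2)/J,\qquad\mu(o)=e_3,\qquad\mu(x)=\mu(y)=\mu(u)=0 .
\end{gather*}
Thus $x$, $y$ and $(u,1)$ lead to a uniform exit, while $(u,2)$ and $o$ lead to $o$. Each $z_j$ is absorbing and forms a subMDP of its own type, with feature $e_1$. The only nonzero rewards are $r(u,1)=1$ and $r(u,2)=1/2$. Here $\epsilon_p=0$ and $N$ is polylogarithmic in $K$, so $d_\psi^{3/2}H^{3/2}\sqrt{NT}=\tO(\sqrt K)$.

The adversary starts $m$ episodes at $x$ and $m$ at $y$. With probability at least $1-\binom{2m}{2}/J\ge3/4$, the $2m$ exits reached are distinct. Assume this. The adversary next starts $m$ episodes at each exit that was reached from $x$, and all remaining episodes at $u$.

An exit occupied $\ell$ times at step $2$ has $\widehat V_2=\min\{2,\beta/\sqrt{1+\ell}\}$. In the first episode at $u$, this is at most $1/10$ for the exits reached from $x$, and equals $2$ for those reached from $y$. The step-$1$ Gram matrix of the first subMDP is diagonal, with first two entries $m+1$. Since $m\ge900$,
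\[
\widehat Q_1(u,1)\le1+\frac{m}{m+1}\Big(\frac{2}{10}-2\Big)+\beta\sqrt{\frac5{m+1}}<0,
\qquad\text{whereas}\qquad\widehat Q_1(u,2)\ge\frac12 .
\]
So \Alg{} plays action $2$. This visits no exit and adds data only in direction $e_3$, so both inequalities persist in every later episode. Each such episode has regret $1/2$. Hence $\Reg(K)\ge(K-2m-m^2)/2\ge K/4$ for large $K$.
\end{proof}

\end{document}
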